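\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rh}{\rho^{1/2}}
\newcommand{\sh}{\sigma^{1/2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\title{The relative entropy disturbance in quantum lattice systems and approach to equilibrium without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider translation invariant quantum dynamical semigroups of spin systems on $\Z^d$ with exponentially localized generators. It is proved that if such a semigroup has irreducible noise and preserves one equilibrium (KMS) state of a translation invariant finite range interaction, then it brings the free energy density of every initial state to the equilibrium value, uniformly in that state. The dimension and the positive temperature are arbitrary, and no form of detailed balance is assumed. If strictly local jump operators generate the local algebra, the excess free energy density is $O((\ln t)^{-\kappa})$ for every $\kappa<1/d$. The proof rests on a lower bound for the relative entropy disturbance, which gives a weak$^*$ lower semicontinuous minorant of the disturbance per site.

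Consequences for stationary states, for storage of information and for finite systems are discussed.
\end{abstract}

\tableofcontents

\section{Introduction}

The irreversibility of a quantum channel $\Phi$ at a pair of states is measured by the \emph{relative entropy disturbance}
$$
\Delta_\Phi(\rho,\sigma)=D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma)).
$$
Shirokov \cite{Sh} proved that this function is lower semicontinuous in the trace norm. He deduced that channels cannot enlarge the discontinuities of the relative entropy. He applied this to semigroups preserving a Gibbs state $\sigma$, for which $\Delta_\Phi$ is the loss of free energy.

Semicontinuity of the \emph{loss} of a Lyapunov function is the property that identifies the limit points of a trajectory: the loss per unit time tends to zero, so it vanishes at every limit point. This argument is most needed for infinite lattice systems. They may have many equilibrium states, and an initial state is typically at infinite relative entropy from all of them. Moreover, limit points of a trajectory exist in general only in the weak$^*$ topology, where the result of \cite{Sh} does not apply. In this article we study the following question.

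\smallskip
\emph{If a dissipative dynamics of an infinite quantum lattice system has one thermal stationary state, does it thermalize all the other states?}
\smallskip

Let $T_t$ be the semigroup generated by a translation invariant sum $\sum_x\LL_x$ of exponentially localized Lindblad generators on $\Z^d$. Assume that it preserves one KMS state $\sigma$ of a translation invariant finite range interaction. The terms $\LL_x$ are not assumed to satisfy detailed balance, or even to preserve $\sigma$. Assume also that the noise is irreducible, i.e.\ that the jump operators and their translates under the equilibrium dynamics generate the algebra of observables. We will prove that
\begin{equation}\label{eps}
\varepsilon(t)\doteq\limsup_{N\to\infty}\;\sup_{\Lambda,\,\omega}\;\frac{1}{|\Lambda|}\,D\big((\omega\circ T_t)_\Lambda\,\|\,\gamma_\Lambda\big)
\end{equation}
tends to zero as $t\to\infty$ (Theorem \ref{T3}). Here $\Lambda$ runs over the cubes of side $N$, $\gamma_\Lambda$ is the local Gibbs state, and $\omega$ runs over \emph{all} states. If strictly local jump operators generate the local algebra, then $\varepsilon(t)=O((\ln t)^{-\kappa})$ for every $\kappa<1/d$. This holds at every positive temperature, including the region of phase coexistence.

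It follows that all translation invariant stationary states, and all limit points of translation invariant trajectories, are KMS states. If irreducibility is dropped, these states still satisfy the KMS condition on the algebra generated by the noise (Theorem \ref{T2}). Both theorems come from one inequality (Theorem \ref{T1}). It bounds the disturbance from below by a sum over the jump operators, each term of which measures a violation of the KMS condition.

For classical spin systems the free energy method is due to Holley \cite{Hol}. K\"unsch \cite{Kun} extended it to stationary measures of non-reversible dynamics. Jahnel and K\"ulske \cite{JKu} and Jahnel and K\"oppl \cite{JKo} identified limit points by using semicontinuity of the entropy loss. Section 3.2 follows their scheme. The classical proofs work with conditional probabilities, for which no substitute is available when the interaction is noncommutative.

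In the quantum case the ergodic theory of Frigerio \cite{Fri} concerns states normal with respect to $\sigma$. Entropy decay at a size-independent rate is known for particular detailed balance generators in one-phase regimes, such as spin chains \cite{CDL,GGW}. Entropy contraction without detailed balance for a single system is studied in \cite{GG}. The closest work at arbitrary temperature is that of Bergamaschi, Chen and Vazirani \cite{BCV}. For a finite system they derive approximate local equilibrium from small entropy production. They use the detailed balance of each term of the generator and point out that their results may fail without it. To my knowledge, no quantum analog of K\"unsch's theorem was known.

\section{Preliminaries}

\subsection{Basic notations}

Let $\A$ be the $C^*$-algebra of a spin system on $\Z^d$ with the matrix algebra $M_q$ at each site. Let $\A_X$ be the subalgebra of a region $X$, and $\omega_X$ the restriction of a state $\omega$ to it. Elements of $\A_X$ with finite $X$ are called \emph{local}. We write $\tau_x$ for the translations and $E_X:\A\to\A_{X^c}$ for the normalized partial trace over $X$.

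Fix a finite set $X_0\ni0$ and a self-adjoint $h\in\A_{X_0}$. The inverse temperature is included in $h$. For finite $\Lambda$ let $H_\Lambda$ be the sum of the terms $\tau_x(h)$ with $x+X_0\subseteq\Lambda$. Let $W_\Lambda$ be the sum of those for which $x+X_0$ meets both $\Lambda$ and $\Lambda^c$. Put $Z_\Lambda=\mathrm{Tr}\,e^{-H_\Lambda}$, $\gamma_\Lambda=e^{-H_\Lambda}/Z_\Lambda$ and
$$
D_\Lambda(\omega)\doteq D(\omega_\Lambda\|\gamma_\Lambda)=\omega(H_\Lambda)-S(\omega_\Lambda)+\ln Z_\Lambda .
$$
The letters $C,c$ denote positive constants that depend only on the model and may change from line to line. By subadditivity of the entropy and the Araki--Lieb inequality,
\begin{equation}\label{Dlip}
D_\Lambda(\omega)\le C|\Lambda|,\qquad |D_\Lambda(\omega)-D_{\Lambda'}(\omega)|\le C|\Lambda\setminus\Lambda'|\quad(\Lambda'\subseteq\Lambda).
\end{equation}
For disjoint finite sets $B$ and $Y$, where $Y$ may be empty, the Alicki--Fannes--Winter inequality \cite{Win} gives
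\begin{equation}\label{AFW}
|S(B|Y)_\omega-S(B|Y)_\phi|\le\|\omega_{B\cup Y}-\phi_{B\cup Y}\|\,|B|\ln q+2\ln2 .
\end{equation}

The equilibrium dynamics is $\alpha_r(A)=\lim_\Lambda e^{irH_\Lambda}Ae^{-irH_\Lambda}$. An element $A$ is \emph{entire} if $r\mapsto\alpha_r(A)$ extends to an entire function. For entire $A$ put
$$
v_\omega(A)\doteq\sup_{\|B\|\le1}|\omega(AB)-\omega(B\alpha_i(A))| .
$$
This is a weak$^*$ lower semicontinuous function of $\omega$. A state is a \emph{KMS state} if $v_\omega$ vanishes on a dense $\alpha$-invariant $*$-algebra of entire elements. We will use the following standard facts \cite[Section 6.2]{BR}.
\begin{itemize}
\item[(a)] There is $c>0$ such that, for every local $A$, the function $\alpha_r(A)$ has a bounded analytic extension to the strip $|\mathrm{Im}\,z|\le c$.
\item[(b)] For a translation invariant state the limit over cubes $f(\omega)=\lim D_\Lambda(\omega)/|\Lambda|$ exists. It equals $\omega(h)-s(\omega)+p$, where $s$ is the entropy per site and $p$ is the pressure. The \emph{excess free energy density} $f$ is weak$^*$ lower semicontinuous and vanishes exactly at the translation invariant KMS states.
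\item[(c)] (The Gibbs condition.) Let $\sigma$ be a KMS state and $\Lambda$ a finite set. The perturbation of $\sigma$ that removes $W_\Lambda$ is a $\sigma$-normal state of the form $\gamma_\Lambda\otimes\sigma'$. By Araki's perturbation formula \cite[Theorem 5.1]{DJP}, the numbers $D(\phi\|\sigma)$ and $D(\phi\|\gamma_\Lambda\otimes\sigma')$ differ by at most $2\|W_\Lambda\|$ for every $\sigma$-normal state $\phi$.
\end{itemize}

Let $\F$ be the space of entire functions $k$ such that $k(z)e^{b|z|}$ is bounded in the strip $|\mathrm{Im}\,z|\le b$ for every $b>0$. Integrals without limits are over $\mathbb R$. For $k\in\F$ and $A\in\A$ put
$$
k*A\doteq\int k(r)\alpha_r(A)\,dr .
$$
This element is entire, and $\alpha_z(k*A)=k(\cdot-z)*A$. Narrow Gaussians $k$ make $\|A-k*A\|$ arbitrarily small. We will use the quantities
$$
\|k\|_*^2=\!\int|k(r)|^2\cosh(2\pi r)\,dr,\quad c_1(k)=\!\int|k(r)|e^{\pi|r|}dr,\quad c_2(k)=\!\int|k(r+\tfrac i2)|\,dr
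$$
and the functions
$$
k_w(r)=\frac{\sin wr}{\pi r}\,e^{-r^2},\qquad w\ge1 .
$$
Both $c_1(k_w)$ and $\|k_w\|_*$ are at most $Cw$. Both $c_2(k_w)$ and $\|k_w(\cdot-i/2)\|_*$ are at most $Ce^{w/2}$.

\begin{lemma}\label{tail}
If a Banach space valued function $g$ is analytic and bounded by $R$ in the strip $|\mathrm{Im}\,z|\le c$, then $\|g(0)-\int k_w(r)g(r)dr\|\le CRe^{-cw}$.
\end{lemma}

\emph{Proof.} Move the contour to $\mathrm{Im}\,z=-c$ and write $\sin wz=(e^{iwz}-e^{-iwz})/2i$. The second term contributes $O(Re^{-cw})$. In the first term move the contour to $\mathrm{Im}\,z=c$. This gives $g(0)$ from the pole at zero and a remainder $O(Re^{-cw})$. $\Box$

\subsection{Dissipative dynamics}

An element $A\in\A$ is \emph{exponentially localized} if $\|A-E_{B_R^c}A\|$ decays exponentially in $R$, where $B_R=[-R,R]^d\cap\Z^d$. Fix exponentially localized elements $G=G^*$ and $L_1,\dots,L_m$. Put $L_{xj}=\tau_x(L_j)$ and
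$$
\LL_x(A)=i[\tau_x(G),A]+\sum_{j=1}^m\Big(L_{xj}^*AL_{xj}-\tfrac12\{L_{xj}^*L_{xj},A\}\Big).
$$
The next lemma is a standard Lieb--Robinson type statement (cf.\ \cite{Lig,NVZ}). We write $|A|^2=A^*A$.

\begin{lemma}\label{LR}
As finite sets $V$ increase to $\Z^d$, the maps $\exp(t\sum_{x\in V}\LL_x)$ converge strongly to a strongly continuous semigroup $T_t$ of unital completely positive maps commuting with translations. For finite sets $X\subseteq\Lambda$ and $A\in\A_X$,
\begin{equation}\label{LR1}
\|T_tA-E_{\Lambda^c}T_tA\|\le C|X|\,\|A\|\,e^{Ct-c\,\mathrm{dist}(X,\Lambda^c)} .
\end{equation}
For every $A\in\A$ and every finite set $J$ of pairs $(x,j)$,
\begin{equation}\label{Duh}
T_t(|A|^2)-|T_tA|^2\ \ge\ \int_0^t\sum_{J}T_s\big(|[L_{xj},T_{t-s}A]|^2\big)\,ds .
\end{equation}
A state $\omega$ is stationary if $\sum_x\omega(\LL_xA)=0$ for all local $A$.
\end{lemma}

\emph{Proof.} Put $o_y(A)=\|A-E_{\{y\}}A\|$, so that $\|A-E_XA\|\le\sum_{y\in X}o_y(A)$. By truncating $G$ and $L_j$ we write $\LL_x$ as a sum over $R\ge0$ of maps that act in $x+B_R$, annihilate the identity and have norm at most $Ce^{-cR}$. Such a map vanishes on the range of $E_{x+B_R}$ and commutes with $E_{\{y\}}$ for $y\notin x+B_R$. Hence
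$$
\|\LL_xA\|\le C\sum_ze^{-c|x-z|}o_z(A),\qquad \sum_x\|[\LL_x,E_{\{y\}}]A\|\le C\sum_ze^{-c|y-z|}o_z(A).
$$
Let $A_t$ be the evolution of $A$ for a given $V$. This evolution is contractive, so Duhamel's formula gives
$$
o_y(A_t)\le o_y(A)+C\int_0^t\sum_ze^{-c|y-z|}o_z(A_s)\,ds .
$$
Iteration yields $o_y(A_t)\le e^{Ct}\sum_ze^{-c|y-z|}o_z(A)$, uniformly in $V$. For local $A$ the norms $\|\LL_xA_t\|$ therefore decay exponentially in $x$, uniformly in $V$ and in bounded $t$. Duhamel's formula now gives the convergence, and (\ref{LR1}) follows.

For finite $V$, (\ref{Duh}) is an equality when the sum includes all the jump operators, as one sees by differentiating $T_s(|T_{t-s}A|^2)$. Drop the terms outside $J$ and pass to the limit.

Finally, $T_tA-A=\int_0^t\sum_x\LL_x(T_sA)ds$ for local $A$. The last claim follows by approximating $T_sA$ with $E_{B_R^c}T_sA$ and using dominated convergence. $\Box$

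\begin{definition}\rm
The \emph{noise algebra} $\K$ is the unital $C^*$-algebra generated by all $\alpha_r(L_{xj})$. The noise is \emph{irreducible} if $\K=\A$. It is \emph{locally generating} if every element of $\A_{\{0\}}$ is a polynomial in those $L_{xj}$ that are local and in their adjoints.
\end{definition}

Locally generating noise is irreducible for every $h$. It plays the role of the classical assumption of positive flip rates.

We write $\omega_t=\omega\circ T_t$. \emph{Throughout Sections 2.3 and 3 we assume that there is a KMS state $\sigma$ such that $\sigma_t=\sigma$ for all $t\ge0$.} This state need not be translation invariant.

\subsection{Normal states and Kosaki's representation}

Let $M$ be the von Neumann algebra generated by $\A$ in the GNS representation of $\sigma$. We use the Haagerup spaces over $M$ \cite{Hiai}, in which all the formulas below look as they do for matrices. A normal state is identified with its density $\rho\in L^1(M)$. The space $L^2(M)$ is an $M$-bimodule with the inner product $\langle\eta,\eta'\rangle=\tr\,\eta^*\eta'$. The map $\rho\mapsto\rh$ is norm continuous. The state $\sigma$ is faithful on $M$, and $\alpha_r(A)=\sigma^{-ir}A\sigma^{ir}$.

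The maps $\rho\mapsto\rho_t$ preserve the order intervals $[0,\lambda\sigma]$. These intervals are weakly compact, and their union is dense in $M_*^+$. So the maps form a weakly continuous, hence strongly continuous, semigroup on $M_*$.

Let $\rho$ be a faithful normal state and $e^K$ the relative modular operator, so that $e^{irK}\eta=\sigma^{ir}\eta\rho^{-ir}$. For $X\in M$ we have $\sigma^{ir}X\rho^{-ir}\in M$ and $e^{K/2}(X\rh)=\sh X$. The subspace $\A\rh$ is a core of $e^{K/2}$, and $D(\rho\|\sigma)=-\langle\rh,K\rh\rangle$. For $u\in\mathbb R$ put $a(u)=(1+e^{-u})^{-1}$ and
$$
Q_u(X,\rho)=\rho(|1-X|^2)+e^{-u}\sigma(XX^*),\qquad F_u(\rho)=\inf_{X\in\A}Q_u(X,\rho).
$$
Completing the square gives $F_u(\rho)=\langle\rh,a(K-u)\rh\rangle$ and
\begin{equation}\label{square}
\begin{split}
Q_u(X,\rho)-F_u(\rho)={}&\|X\rh-a(u-K)\rh\|^2\\&+e^{-u}\|\sh X-a(u-K)\sh\|^2 .
\end{split}
\end{equation}
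Since $\int(a(-u)-a(\lambda-u))du=-\lambda$, we obtain Kosaki's formula \cite{Kos} in the form
\begin{equation}\label{Kos}
D(\rho\|\sigma)=\int\big(a(-u)-F_u(\rho)\big)\,du .
\end{equation}

\section{The main results}

\subsection{A lower bound on the relative entropy disturbance}

For a normal state $\rho$, an entire element $A$ and an arbitrary $L\in\A$ put
$$
\partial_\rho(A)\doteq\|A\rh-\rh\alpha_{-i/2}(A)\|,\qquad
I_\rho(L)\doteq\frac\pi2\,\sup_{k\in\F\setminus\{0\}}\frac{\partial_\rho(k*L)^2}{\|k\|_*^2}.
$$
Both quantities vanish at $\rho=\sigma$. The function $\rho\mapsto I_\rho(L)$ is lower semicontinuous in norm. The smoothing by $k$ is needed because $\alpha_{-i/2}(L)$ may not exist even for local $L$.

\begin{theorem}\label{T1}
For every normal state $\rho$ with $D(\rho\|\sigma)<+\infty$ and every $t>0$,
\begin{equation}\label{main}
D(\rho\|\sigma)-D(\rho_t\|\sigma)\ \ge\ \int_0^t\sum_{x,j}I_{\rho_s}(L_{xj})\,ds .
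\end{equation}
\end{theorem}

\textbf{Note:} The weight $1/\cosh 2\pi r$, dual to $\|\cdot\|_*$, is the one used in Dirichlet forms of detailed balance semigroups \cite{Park}. So (\ref{main}) compares an arbitrary dynamics with a reversible one. For matrix algebras, related comparisons are obtained in \cite{GW}. The hyperbolic kernels in the proof also occur in the recovery bound of \cite{JRSWW} and in the formula for the disturbance given in \cite{Yang}. What we need is a bound valid in infinite volume, with a separate nonnegative term for each jump operator.
\smallskip

\emph{Proof.} It suffices to consider the states $(1-\delta)\rho+\delta\sigma$ with $\delta>0$. Indeed, as $\delta\to0$ the left side of (\ref{main}) converges by convexity and lower semicontinuity of $D$, while Fatou's lemma applies to the right side. So we assume that all the states $\rho_s$ are faithful.

Divide $[0,t]$ into $n$ equal intervals. For each interval $[s',s'']$ and each $u$, let $X$ be the first element of a fixed dense sequence in $\A$ such that $Q_u(X,\rho_{s''})<F_u(\rho_{s''})+n^{-2}$. Put $X_n=X_n(u,s)=T_{s''-s}X$ for $s\in[s',s'')$. This is a Borel function of $(u,s)$.

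Apply (\ref{Duh}) to $1-X$ and to $X^*$, and use the stationarity of $\sigma$. This has two consequences. First,
$$
Q_u(X_n,\rho_s)\le Q_u(X,\rho_{s''})<F_u(\rho_{s''})+n^{-2}.
$$
The function $s\mapsto F_u(\rho_s)$ is upper semicontinuous, being an infimum of continuous functions. Hence $Q_u(X_n,\rho_s)\to F_u(\rho_s)$ for all $u$ and $s$. Second, summation over the intervals gives
$$
\int_0^t\sum_{x,j}\Big(\|[L_{xj},X_n]\rho_s^{1/2}\|^2+e^{-u}\|\sh[L_{xj}^*,X_n]\|^2\Big)ds\le F_u(\rho_t)-F_u(\rho)+\frac1n .
$$
Denote by $g^{xj}_1(u,s)$ and $g_2^{xj}(u,s)$ the lower limits of the two terms in the brackets as $n\to\infty$. By Fatou's lemma and (\ref{Kos}),
\begin{equation}\label{gg}
\int_0^t\sum_{x,j}\int\big(g_1^{xj}+g_2^{xj}\big)\,du\,ds\le D(\rho\|\sigma)-D(\rho_t\|\sigma).
\end{equation}

Fix $s,x,j$, omit them from the notation and put $J_l=\int g_l\,du$. By (\ref{gg}) it suffices to prove that $I_\rho(L)\le J_1+J_2$. We may assume that $J_1$ and $J_2$ are finite.

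For $A,Y\in M$ we have
$$
\tr\big(\rh[X_n^*,A]\sh Y\big)=\langle X_n\rh,A\sh Y\rangle-\langle\sh X_n,Y\rh A\rangle .
$$
By (\ref{square}) this expression converges to
$$
P_u(A,Y)\doteq\langle a(u-K)\rh,A\sh Y\rangle-\langle a(u-K)\sh,Y\rh A\rangle .
$$
The Cauchy--Schwarz inequality, applied to the trace in two different ways, gives
\begin{equation}\label{Pu}
|P_u(L^*,Y)|\le\sqrt{g_1(u)}\,\|\sh Y\|,\qquad |P_u(L,Y)|\le\sqrt{e^ug_2(u)}\,\|Y\rh\| .
\end{equation}

Let $k\in\F$, let $\psi$ be the function from Lemma \ref{Pars} below, and put
$$
Y_u=\frac i\pi\int k(r)\sinh(\pi r)\,e^{-iru}\,\sigma^{ir}Y\rho^{-ir}\,dr\in M .
$$
Then $Y_u\rh=\psi'(u-K)(Y\rh)$ and $\sh Y_u=\psi'(u-K)(\sh Y)$. Put
$$
k\circ A=\int k(r)\rho^{-ir}A\rho^{ir}dr .
$$
Lemma \ref{Pars}, applied to the left and to the right multiplication by $A$, shows that
\begin{equation}\label{Pint}
\int P_u(A,Y_u)\,du=\tr\big(\rh(k*A-k\circ A)\sh Y\big).
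\end{equation}
By the spectral theorem and the identity $e^{K/2}(Y\rh)=\sh Y$,
\begin{align*}
\int\|\sh Y_u\|^2du&=\|\sh Y\|^2\int|\psi'(u)|^2du,\\
\int e^u\|Y_u\rh\|^2du&=\|\sh Y\|^2\int e^u|\psi'(u)|^2du .
\end{align*}
The vectors $\sh Y$ are dense in $L^2(M)$. So (\ref{Pu}), (\ref{Pint}) and Lemma \ref{Pars} imply, for every $k\in\F$,
\begin{align}
\|\rh(k*L^*-k\circ L^*)\|^2&\le\frac{2J_1}{\pi}\int|k(r)|^2\sinh^2(\pi r)\,dr,\label{one}\\
\|\rh(k*L-k\circ L)\|^2&\le\frac{2J_2}{\pi}\int|k(r-\tfrac i2)|^2\cosh^2(\pi r)\,dr.\label{two}
\end{align}

Put $\tilde k=k(\cdot+i/2)$. Then $\alpha_{-i/2}(k*L)=\tilde k*L$ and $(k\circ L)\rh=\rh(\tilde k\circ L)$. Therefore
$$
\partial_\rho(k*L)\le\|(k*L-k\circ L)\rh\|+\|\rh(\tilde k*L-\tilde k\circ L)\| .
$$
Estimate the first term by taking adjoints and using (\ref{one}) for the function $\overline{k(\bar z)}$. Estimate the second by (\ref{two}) for $\tilde k$. Since $\sinh^2\pi r+\cosh^2\pi r=\cosh2\pi r$, the Cauchy--Schwarz inequality gives $\partial_\rho(k*L)^2\le\frac2\pi(J_1+J_2)\|k\|_*^2$. $\Box$

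\begin{lemma}\label{Pars}
Let $k\in\F$ and $\psi(u)=-\int k(r)\frac{\sinh\pi r}{\pi r}e^{-iru}dr$. Let $K$ be a self-adjoint operator, $R$ a bounded operator and $\eta,\eta'$ vectors in a Hilbert space. Then
$$
\int\langle a(u-K)\eta,R\psi'(u-K)\eta'\rangle\,du=\int k(r)\langle e^{irK}\eta,Re^{irK}\eta'\rangle\,dr,
$$
where the left integral is improper. Moreover,
$$
\int|\psi'|^2du=\frac2\pi\int|k(r)|^2\sinh^2(\pi r)dr,\quad
\int e^u|\psi'|^2du=\frac2\pi\int|k(r-\tfrac i2)|^2\cosh^2(\pi r)dr .
$$
\end{lemma}

\emph{Proof.} Integrate by parts. The boundary terms vanish because $\psi(u-K)\to0$ strongly as $|u|\to\infty$. Since
$$
a'(u)=\frac1{2\pi}\int\frac{\pi r}{\sinh\pi r}\,e^{-iru}dr,
$$
the first identity is now Parseval's formula for vector valued functions. The other two follow from Plancherel's theorem for $\psi'(u)=\frac i\pi\int k(r)\sinh(\pi r)e^{-iru}dr$. For the last one, shift the contour by $-i/2$ first. $\Box$

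\subsection{The disturbance per site and its lower semicontinuous minorant}

In this subsection irreducibility is not assumed, so the dynamics may have conservation laws. The symbol $o(|\Lambda|)$ refers to cubes $\Lambda$ of side $N\to\infty$ with $t$ fixed. It is uniform in the position of the cube, in the state $\omega$ and in $s\in[0,t]$.

\begin{theorem}\label{T2}
{\rm A)} For every state $\omega$ and $s\in[0,t]$ we have $D_\Lambda(\omega_s)\le D_\Lambda(\omega)+o(|\Lambda|)$.

{\rm B)} For every $k\in\F$ there is $b_k>0$ such that, for all translation invariant states $\omega$ and all $t>0$,
\begin{equation}\label{minor}
f(\omega)-f(\omega_t)\ \ge\ b_k\int_0^t\sum_{j}v_{\omega_s}(k*L_j)^2\,ds .
\end{equation}
The right side is a weak$^*$ lower semicontinuous function of $\omega$.

{\rm C)} Let translation invariant states $\omega^n$ converge weak$^*$ to $\bar\omega$, and let $f(\omega^n)-f(\omega^n_t)\to0$ for some $t>0$. Then $v_{\bar\omega}$ vanishes on a dense $\alpha$-invariant $*$-algebra of entire elements of $\K$, so $\bar\omega$ restricts to a KMS state of $\K$. In particular, this holds for every limit point, as $s\to\infty$, of a translation invariant trajectory $\omega_s$.
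\end{theorem}

\emph{Proof.} A) Put $\rho=\omega_\Lambda\otimes\sigma'$, with $\sigma'$ from fact (c). This state is dominated by a multiple of $\gamma_\Lambda\otimes\sigma'$, so it is normal. By (c) and monotonicity of the relative entropy under restriction,
\begin{equation}\label{loc1}
D(\rho\|\sigma)\le D_\Lambda(\omega)+2\|W_\Lambda\|,\qquad D_\Lambda(\rho_s)\le D(\rho_s\|\sigma)+2\|W_\Lambda\| ,
\end{equation}
and $\|W_\Lambda\|\le CN^{d-1}$. Let $\Lambda'$ consist of the sites of $\Lambda$ at distance at least $\sqrt N$ from $\Lambda^c$. Since $\rho_\Lambda=\omega_\Lambda$, (\ref{LR1}) shows that the restrictions of $\rho_s$ and $\omega_s$ to $\Lambda'$ differ by $o(1)$ in norm. By (\ref{Dlip}) and (\ref{AFW}),
\begin{equation}\label{loc2}
D_\Lambda(\omega_s)=D_\Lambda(\rho_s)+o(|\Lambda|).
\end{equation}
Claim A follows from (\ref{loc1}), (\ref{loc2}) and the inequality $D(\rho_s\|\sigma)\le D(\rho\|\sigma)$.

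B) For a normal state $\phi$ and entire $A$ we have
$$
\phi A-\alpha_i(A)\phi=\phi^{1/2}\big(\phi^{1/2}A-\alpha_{i/2}(A)\phi^{1/2}\big)+\big(\phi^{1/2}\alpha_{i/2}(A)-\alpha_i(A)\phi^{1/2}\big)\phi^{1/2}.
$$
Hence $v_\phi(A)\le\partial_\phi(\alpha_{i/2}A)+\partial_\phi(\alpha_iA)$. It follows that $b_kv_\phi(k*L)^2\le I_\phi(L)$ with a constant $b_k>0$ depending only on $k$. Theorem \ref{T1}, (\ref{loc1}) and (\ref{loc2}) now give
$$
b_k\int_0^t\sum_{x\in\Lambda'}\sum_jv_{\rho_s\circ\tau_x}(k*L_j)^2\,ds\le D_\Lambda(\omega)-D_\Lambda(\omega_t)+o(|\Lambda|).
$$
By (\ref{LR1}) and translation invariance, $\rho_s\circ\tau_x\to\omega_s$ weak$^*$ as $N\to\infty$, uniformly in $x\in\Lambda'$. Divide by $|\Lambda|$. The lower semicontinuity of $v$ and Fatou's lemma give (\ref{minor}). They also give the semicontinuity of its right side.

C) By claim B, $v_{\bar\omega_s}(k*L_j)=0$ for almost all $s\in[0,t]$. By lower semicontinuity this holds at $s=0$. So $v_{\bar\omega}(k*L_{xj})=0$ for all $k,x,j$.

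Consider the entire elements $A$ such that $v_{\bar\omega}(\alpha_zA)=0$ for all complex $z$. They form a unital $\alpha$-invariant $*$-algebra, because
$$
v(AB)\le v(A)\|B\|+v(B)\|\alpha_iA\|,\qquad v(A^*)=v(\alpha_{-i}A).
$$
This algebra contains all the $k*L_{xj}$, which generate a dense $\alpha$-invariant $*$-subalgebra of $\K$.

For the last assertion take $\omega^n=\omega_{s_n}$ with $s_n\to\infty$. The function $f(\omega_s)$ is nonincreasing and nonnegative, so $f(\omega^n)-f(\omega^n_1)\to0$. $\Box$

\subsection{Uniform decay of the free energy}

The function $f$ is not weak$^*$ continuous, since a state may look thermal in every small region and still have low entropy. So Theorem \ref{T2}C leaves open the possibility that $f(\omega_t)$ keeps a positive discontinuity jump at $t=\infty$. The next theorem excludes this, and it does not require translation invariance of the initial state. Recall that $\varepsilon(t)$ is defined in (\ref{eps}).

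\begin{theorem}\label{T3}
Let the semigroup $T_t$ of Section 2.2 preserve a KMS state.

{\rm A)} If the noise is irreducible, then $\varepsilon(t)\to0$ as $t\to\infty$.

{\rm B)} If the noise is locally generating, then $\varepsilon(t)=O((\ln t)^{-\kappa})$ for every $\kappa<1/d$.
\end{theorem}

To pass from jump operators to arbitrary local observables, we put
$$
\partial_\rho^*(A)=\sup_{r\in\mathbb R}e^{-\pi|r|}\partial_\rho(\alpha_rA)
$$
for entire $A$, and define a seminorm on $\A$ by
$$
\nu_\rho(A)\doteq\inf\big\{\|A-A'\|+\partial^*_\rho(A')\ \big|\ A'\text{ is entire}\big\}.
$$
Clearly $\nu_\rho(A)\le\|A\|$, $\nu_\rho(1)=0$ and $\nu_\rho(\alpha_rA)\le e^{\pi|r|}\nu_\rho(A)$. A cube $B$ is called \emph{good} for $\rho$ if
\begin{equation}\label{good}
\nu_\rho(A)\le e^{-C_0|B|}\|A\|\quad\text{for all }A\in\A_B ,
\end{equation}
where $C_0$ is the constant from Lemma \ref{block} below.
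\smallskip

\emph{Proof.} A) Fix a cube $B$ of side $\ell\ge2$ and put $n=\ell^d$. We claim that there are a finite set $U\subset\Z^d$ and $\delta>0$ such that, for all normal states $\rho$ and all $x$,
\begin{equation}\label{crit}
\sum_{y\in x+U}\sum_jI_\rho(L_{yj})\le\delta\quad\Longrightarrow\quad x+B\text{ is good for }\rho .
\end{equation}
Otherwise there are states $\rho^l$ and sites $x_l$ such that $x_l+B$ is not good for $\rho^l$, while $I_{\rho^l}(\tau_{x_l}L_{yj})\to0$ for all $y,j$. The set of all $A$ with $\nu_{\rho^l}(\tau_{x_l}A)\to0$ is a closed $\alpha$-invariant subspace containing $1$. By Lemma \ref{prod} below, used with narrow Gaussians $k$, it contains all $L_{yj}$ and $L^*_{yj}$ and is closed under multiplication. So it contains $\K=\A$. Since $\A_B$ is finite-dimensional, $x_l+B$ is good for large $l$. This contradiction proves (\ref{crit}).

Let $\omega$ be any state, $\Lambda$ a large cube and $\rho=\omega_\Lambda\otimes\sigma'$. By Theorem \ref{T1}, (\ref{Dlip}) and (\ref{loc1}) there is $s\in[0,t]$ such that
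$$
\sum_{y,j}I_{\rho_s}(L_{yj})\le C|\Lambda|/t .
$$
Pack $\Lambda$ with disjoint translates $B^1,B^2,\dots$ of $B$ whose union $V$ satisfies $|\Lambda\setminus V|\le C|\Lambda|\ell/N$. By (\ref{crit}), at most $C|U||\Lambda|/(\delta t)$ of them are not good for $\rho_s$.

The chain rule and strong subadditivity give $S(V)\ge\sum_lS(B^l|V\setminus B^l)$. Both $\|H_V-\sum_lH_{B^l}\|$ and $|\ln Z_V-\sum_l\ln Z_{B^l}|$ are at most $C|\Lambda|/\ell$. Therefore
$$
D_V(\rho_s)\le\sum_l\Big[\rho_s(H_{B^l})-S(B^l|V\setminus B^l)_{\rho_s}+\ln Z_{B^l}\Big]+C|\Lambda|/\ell .
$$
Each bracket is at most $Cn$. For a good cube it is at most $Cn\ell^{-1}\ln\ell$ by Lemma \ref{block}. Hence, by (\ref{Dlip}),
\begin{equation}\label{count}
\frac{D_\Lambda(\rho_s)}{|\Lambda|}\le C\Big(\frac{\ln\ell}{\ell}+\frac{n|U|}{\delta t}+\frac\ell N\Big).
\end{equation}
By (\ref{loc2}) and Theorem \ref{T2}A, applied to the state $\omega_s$, we have $D_\Lambda(\omega_t)\le D_\Lambda(\rho_s)+o(|\Lambda|)$. Thus
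\begin{equation}\label{final}
\varepsilon(t)\le C\Big(\frac{\ln\ell}{\ell}+\frac{n|U|}{\delta t}\Big).
\end{equation}
Let $t\to\infty$ and then $\ell\to\infty$.

B) We show that for large $\ell$ the implication (\ref{crit}) holds with $|U|\le Cn$ and $\delta=\exp(-n\ln^3n)$.

Call \emph{letters} the nonzero local jump operators and their adjoints, normalized to have norm one. Expand $A\in\A_B$ with $\|A\|\le1$ in products of one-site matrix units. By assumption, $A$ is then a linear combination of words of length at most $Cn$, and the absolute values of the coefficients sum to at most $e^{Cn}$. The letters are attached to sites within a bounded distance of $B$. Let $U$ be the set of these sites.

Assume the left side of (\ref{crit}). We take $x=0$, since all the estimates are translation invariant. Apply (\ref{nuL}) with $k=k_w$ and $w=\frac14n\ln^3n$. By fact (a) and Lemma \ref{tail}, each of our letters $A$ satisfies
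$$
\nu_\rho(A)\le\exp(-cn\ln^3n).
$$
Now take $w=n\ln^2n$. By (a) and multiplicativity, a word $A'$ of length at most $Cn$ satisfies $\|\alpha_z(A')\|\le e^{Cn}$ for $|\mathrm{Im}\,z|\le c$. So $\|A'-k_w*A'\|\le e^{Cn-cw}$ by Lemma \ref{tail}. For large $n$, (\ref{nuP}) then gives
$$
\nu_\rho(AA')\le Cw\,\nu_\rho(A')+e^{-cw/2}.
$$
By induction on the length, each of our words has seminorm at most $(Cw)^{Cn}e^{-cw/2}$. So $\nu_\rho\le\exp(Cn\ln n-cn\ln^2n)$ on the unit ball of $\A_B$. This implies (\ref{good}) for large $n$.

Choose $\kappa<\kappa'<1/d$ with $\kappa'>0$, and put $\ell=\lfloor(\ln t)^{\kappa'}\rfloor$. Then $n|U|/\delta=t^{o(1)}$, and claim B follows from (\ref{final}). $\Box$
\smallskip

The idea of truncating frequencies in order to pass from generators to their products is used for detailed balance dynamics in \cite{CR,BCV}. We need it in the following form.

\begin{lemma}\label{prod}
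Let $\rho$ be a normal state, $k\in\F$ and $L,A,B\in\A$ with $\|A\|,\|B\|\le1$. Then
\begin{gather}
\max\{\nu_\rho(L),\nu_\rho(L^*)\}\le\|L-k*L\|+\big(\|k\|_*+\|k(\cdot-\tfrac i2)\|_*\big)\sqrt{I_\rho(L)},\label{nuL}\\
\partial_\rho(k*A)\le(c_1(k)+c_2(k))\,\nu_\rho(A),\label{nuF}\\
\nu_\rho(AB)\le(1+2c_2(k))\,\nu_\rho(A)+2c_1(k)\,\nu_\rho(B)+2\|B-k*B\|.\label{nuP}
\end{gather}
\end{lemma}

\emph{Proof.} We omit the index $\rho$. Since $\|k(\cdot-r)\|_*\le e^{\pi|r|}\|k\|_*$, we have $\partial^*(k*L)\le\|k\|_*\sqrt{I(L)}$. Taking adjoints in $L^2(M)$ shows that $\partial(X^*)=\partial(\alpha_{i/2}X)$ for entire $X$. Hence $\partial^*((k*L)^*)\le\|k(\cdot-i/2)\|_*\sqrt{I(L)}$. This proves (\ref{nuL}).

For entire $X$ we have $\partial^*(k*X)\le c_1\partial^*(X)$. For arbitrary $X$ we have $\|k*X\|\le c_1\|X\|$ and $\|\alpha_{-i/2}(k*X)\|\le c_2\|X\|$. Writing $A=A'+(A-A')$ with entire $A'$ gives (\ref{nuF}).

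To prove (\ref{nuP}), note that for entire $X,X'$
$$
\partial^*(XX')\le\|X\|\,\partial^*(X')+\partial^*(X)\,\|\alpha_{-i/2}X'\| .
$$
In the infima defining $\nu(A)$ and $\nu(B)$ it suffices to use elements $A',B'$ of norm at most $2$. For such elements,
\begin{align*}
\|AB-A'(k*B')\|&\le\|A-A'\|+2\|B-k*B\|+2c_1\|B-B'\|,\\
\partial^*(A'(k*B'))&\le2c_1\partial^*(B')+2c_2\partial^*(A').
\end{align*}
Add these inequalities and take the infimum over $A'$ and $B'$. $\Box$

\begin{lemma}\label{block}
There is a constant $C_0$ with the following property. If a cube $B$ of side $\ell\ge2$ satisfies {\rm(\ref{good})} for a normal state $\rho$, then for every finite set $Y$ disjoint from $B$
\begin{equation}\label{blockineq}
\rho(H_B)-S(B|Y)_\rho+\ln Z_B\le C(\ell^{d-1}+\ln\ell).
\end{equation}
\end{lemma}

\emph{Proof.} We will construct a state close to $\rho$ and dominated by a suitable multiple of $\gamma_B\otimes\rho_{B^c}$. Put $n=\ell^d$. Let $\{|j\rangle\}$ be an eigenbasis of $H_B$ with eigenvalues $e_j$, and put $p_j=e^{-e_j}/Z_B$. The operators
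$$
N_{jl}=\sqrt{p_l}\,|l\rangle\langle j|\in\A_B
$$
satisfy $\sum N_{jl}^*N_{jl}=1$. So they form a column of norm one.

Let $\Gamma_r$ be the unitary solution of $\Gamma_r'=i\alpha_r(W_B)\Gamma_r$ with $\Gamma_0=1$. Then
\begin{equation}\label{Gam}
\Gamma_rN_{jl}\Gamma_r^{-1}=e^{-ir(e_l-e_j)}\alpha_r(N_{jl}),
\end{equation}
because both sides solve $X'=i[\alpha_r(W_B),X]$ with the same initial value. Apply fact (a) to each term of $W_B$. This gives $\|\alpha_z(W_B)\|\le C\ell^{d-1}$ for $|\mathrm{Im}\,z|\le c$. By Gronwall's inequality in the imaginary direction, $\Gamma_z$ and $\Gamma_z^{-1}$ are analytic in this strip and bounded by $\exp(C\ell^{d-1})$. Put
$$
N'_{jl}=\int k_w(r)\Gamma_rN_{jl}\Gamma_r^{-1}dr,\qquad R_{jl}=\int k_w(r+\tfrac i2)\Gamma_rN_{jl}\Gamma_r^{-1}dr .
$$
By Lemma \ref{tail} we can choose $w\le C(\ell^{d-1}+\ln\ell)$ so that the column $(N_{jl}-N'_{jl})$ has norm at most $1/(8n)$. The column $(R_{jl})$ has norm at most $c_2(k_w)\le Ce^{w/2}$.

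By (\ref{Gam}), $N'_{jl}=k_{jl}*N_{jl}$, where $k_{jl}(r)=k_w(r)e^{-ir(e_l-e_j)}$. Hence $\alpha_{-i/2}(N'_{jl})=\sqrt{p_j/p_l}\,R_{jl}$. Since $w$ and $|e_l-e_j|$ are at most $Cn$, (\ref{nuF}) and (\ref{good}) give
$$
\sum_{j,l}\partial_\rho(N'_{jl})\le q^{2n}e^{Cn}e^{-C_0n}.
$$
Fix $C_0$ so large that the right side is at most $1/(8n)$ for all $n$.

Consider the vector
$$
\zeta=\sum_{j,l}N_{jl}^*\,\rh\,\alpha_{-i/2}(N'_{jl})=\sum_{j,l}\sqrt{p_j}\,|j\rangle\langle l|\,\rh R_{jl} .
$$
Comparing the first expression with $\rh=\sum N_{jl}^*N_{jl}\rh$ shows that $\|\zeta-\rh\|\le1/(4n)$. The second expression is the product of a row and the column $(R_{jl})$. Therefore
$$
\zeta\zeta^*\le Ce^w\sum_{j,l}p_j\,|j\rangle\langle l|\,\rho\,|l\rangle\langle j|=Ce^w\,\gamma_B\otimes\rho_{B^c}.
$$
So the state $\phi=\zeta\zeta^*/\|\zeta\|^2$ satisfies $\|\phi-\rho\|\le1/n$ and $\phi\le Ce^w\gamma_B\otimes\rho_{B^c}$. By operator monotonicity of the logarithm,
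\begin{align*}
\phi(H_B)-S(B|Y)_\phi+\ln Z_B&=D(\phi_{B\cup Y}\|\gamma_B\otimes\phi_Y)\\&\le D(\phi_{B\cup Y}\|\gamma_B\otimes\rho_Y)\le w+C .
\end{align*}
By (\ref{AFW}) and the bound $\|H_B\|\le Cn$, replacing $\phi$ with $\rho$ changes the left side by at most $C$. This proves (\ref{blockineq}). $\Box$

\section{Applications}

\subsection{Stationary states and limit points}

The following statement contains the quantum analog of the theorems of Holley and K\"unsch.

\begin{corollary}\label{HK}
Let $T_t$ preserve a KMS state and have irreducible noise.

{\rm A)} Let $\omega^n$ be translation invariant states, $t_n\to\infty$ and $\omega^n_{t_n}\to\bar\omega$ weak$^*$. Then $\bar\omega$ is a KMS state and $s(\omega^n_{t_n})\to s(\bar\omega)$.

{\rm B)} Every translation invariant state that is stationary or periodic in time is a KMS state.

{\rm C)} If there is only one translation invariant KMS state $\sigma_*$, then $\omega_t(A)\to\sigma_*(A)$ for every $A\in\A$, uniformly over translation invariant states $\omega$.
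\end{corollary}

\emph{Proof.} By Theorem \ref{T3}, $f(\omega^n_{t_n})\le\varepsilon(t_n)\to0$. So claim A follows from fact (b). Claim B is a special case of A. Claim C follows from A by weak$^*$ compactness. $\Box$
\smallskip

For $d=1$ the KMS state is always unique \cite[Section 6.2]{BR}. So if a dynamics on a chain has locally generating noise and two different translation invariant stationary states, then none of its stationary states is a KMS state of a translation invariant finite range interaction.

\subsection{Discontinuity jumps and storage of information}

It is shown in \cite{Sh} that channels do not increase the trace norm discontinuity jumps of the relative entropy. In our setting the weak$^*$ jumps of the free energy density disappear as $t\to\infty$. So does the Holevo quantity $\chi$ per site.

\begin{corollary}
Let $T_t$ preserve a KMS state and have irreducible noise, so that $\varepsilon(t)\to0$.

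{\rm A)} If translation invariant states $\omega^n$ converge weak$^*$ to $\omega$, then
$$
0\le\limsup_{n\to\infty}f(\omega^n_t)-f(\omega_t)\le\varepsilon(t).
$$

{\rm B)} Uniformly over all discrete ensembles $\{p_i,\omega^i\}$ of initial states,
$$
\chi\big(\{p_i,(\omega^i_t)_\Lambda\}\big)\le\varepsilon(t)|\Lambda|+o(|\Lambda|).
$$
\end{corollary}

\emph{Proof.} Claim A follows from the lower semicontinuity of $f$ and the bounds $0\le f(\omega_t)$ and $f(\omega^n_t)\le\varepsilon(t)$. Claim B follows from Donald's identity, which gives $\chi\le\sum_ip_iD_\Lambda(\omega^i_t)$. $\Box$
\smallskip

Thus such a dynamics cannot keep a positive amount of information per site forever, however the information is encoded.

\subsection{Finite systems}

The locality of the generator served only to construct $T_t$ and to control boundary effects. For a finite system it can be dropped.

\begin{proposition}
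Let $A_1,\dots,A_m$ generate $\A_{\{0\}}$ as a $*$-algebra, and let $0<\kappa<1/d$. Let $\Lambda$ be a cube of side $N$. Let $\LL$ be any Lindblad generator on $\A_\Lambda$ that preserves $\gamma_\Lambda$ and has all $\tau_x(A_j)$, $x\in\Lambda$, among its jump operators. Then
$$
D(\rho\circ e^{t\LL}\|\gamma_\Lambda)\le C|\Lambda|(\ln t)^{-\kappa}
$$
for every state $\rho$, provided that $t\ge3$ and $N\ge\ln^2t$. The constant $C$ depends only on $d,q,X_0,h,\kappa$ and the $A_j$.
\end{proposition}

\emph{Proof.} Take $M=\A_\Lambda$, $\sigma=\gamma_\Lambda$ and the dynamics $\alpha$ generated by $H_\Lambda$. Inequality (\ref{Duh}) holds for every Lindblad generator, and the bounds in fact (a) are uniform in $\Lambda$. So the proofs of Theorem \ref{T1}, of Lemmas \ref{prod} and \ref{block} and of (\ref{count}) apply with the same constants. Choose $\ell,U,\delta$ as in the proof of Theorem \ref{T3}B. Then $\ell\le\ln t$, so $\ell/N\le1/\ell$. The left side of (\ref{count}) is now nonincreasing in $s$, which gives the claim for large $t$. For bounded $t$ use (\ref{Dlip}). $\Box$

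\subsection{Examples}

\begin{example}\rm
This is a quantum version of a model of K\"unsch \cite{Kun}. Let $d=q=2$, and let $\mathsf X_x,\mathsf Z_x$ be the Pauli matrices. Put
$$
h=-J\mathsf Z_0(\mathsf Z_{e_1}+\mathsf Z_{e_2}),\qquad L_1=\mathsf X_0e^{h},\qquad L_2=\mathsf Z_0,\qquad G=\lambda\mathsf X_0P,
$$
where $J>0$, $\lambda\in\mathbb R$, and $P$ projects onto the configurations in which the four neighbors of $0$ have zero total spin.

Let $\gamma$ be the Gibbs state on a large torus. The translates of $G$ and $L_2$ commute with $\gamma$. The functional $\gamma\circ\LL_x$ has the density
$$
\gamma\,\Big(e^{-2J\mathsf Z_x(\mathsf Z_{x-e_1}+\mathsf Z_{x-e_2})}-e^{-2J\mathsf Z_x(\mathsf Z_{x+e_1}+\mathsf Z_{x+e_2})}\Big)\ne0 .
$$
So no single term preserves $\gamma$. Expanding the exponentials shows that the sum over $x$ vanishes. By Lemma \ref{LR}, any weak$^*$ limit of the states $\gamma$ is a stationary KMS state.

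The noise is locally generating, because $\mathsf X_0=L_1e^{-h}$ and $e^{-h}$ is a polynomial in the $\mathsf Z_x$. So Theorem \ref{T3}B applies for all $J$ and $\lambda$, including the critical and the ordered regimes of the Ising model. Further generators without detailed balance that have prescribed stationary states are constructed in \cite{GHCFL}.
\end{example}

\begin{example}\rm
Let $h$ be arbitrary. Suppose that the jump operators include $k*A_j$, where $k$ is a Gaussian with a complex center and the $A_j$ generate $\A_{\{0\}}$. Jump operators of this form are used in Gibbs samplers \cite{DLL}. The Fourier transform of $k$ has no zeros. By Wiener's theorem the translates of $k$ span a dense subspace of $L^1(\mathbb R)$, so $A_j\in\K$. Hence the noise is irreducible. Theorem \ref{T3}A then applies to every generator from Section 2.2 that contains these jump operators and preserves a KMS state, whatever its other terms are.
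\end{example}

\section{Concluding remarks and open questions}

We have shown that, for the semigroups of Section 2.2 with irreducible noise, one stationary KMS state forces the free energy density of every state to its equilibrium value. Only three properties of the semigroup were used besides translation invariance and irreducibility:
\begin{itemize}
\item the stationarity of $\sigma$;
\item the dissipation inequality (\ref{Duh});
\item the propagation bound (\ref{LR1}).
\end{itemize}
Detailed balance can be dispensed with because Kosaki's formula treats both arguments of the relative entropy together. Each jump operator then makes a nonnegative contribution to the disturbance, even when it moves $\sigma$.

Three questions remain open here.

First, the noise algebra ignores the Hamiltonian part $G$ of the generator. For a finite system with a faithful stationary state one may also use iterated commutators of the Hamiltonian with the jump operators. We do not know whether Theorem \ref{T3}A holds under this weaker irreducibility condition at all temperatures.

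Second, we do not claim that the logarithmic rate in Theorem \ref{T3}B is optimal. For $d=1$ one expects exponential decay.

Third, for an initial state without translation invariance Theorem \ref{T3} controls a density. It does not exclude deviations from equilibrium on a set of sites of zero density. It would be interesting to know when convergence holds at every site in the absence of detailed balance.

\begin{thebibliography}{99}
\bibitem{Sh} M.E. Shirokov, Lower semicontinuity of the relative entropy disturbance and its corollaries, arXiv:2302.04809.
\bibitem{Hol} R. Holley, Free energy in a Markovian model of a lattice spin system, Commun. Math. Phys. 23 (1971), 87--99.
\bibitem{Kun} H. K\"unsch, Non reversible stationary measures for infinite interacting particle systems, Z. Wahrsch. Verw. Gebiete 66 (1984), 407--424.
\bibitem{JKu} B. Jahnel, C. K\"ulske, Attractor properties for irreversible and reversible interacting particle systems, Commun. Math. Phys. 366 (2019), 139--172.
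\bibitem{JKo} B. Jahnel, J. K\"oppl, Dynamical Gibbs variational principles for irreversible interacting particle systems with applications to attractor properties, Ann. Appl. Probab. 33 (2023).
\bibitem{Fri} A. Frigerio, Stationary states of quantum dynamical semigroups, Commun. Math. Phys. 63 (1978), 269--276.
\bibitem{CDL} H. Chen, Z. Ding, J. Lu, Size-independent logarithmic Sobolev inequalities for quantum Gibbs samplers, arXiv:2610.31571.
\bibitem{GGW} L. Gao, J. Guo, S. Wang, Complete modified logarithmic Sobolev inequalities for one-dimensional quantum spin chain, arXiv:2610.28600.
\bibitem{GG} L. Gao, J. Guo, Tight entropy contraction beyond detailed balance, arXiv:2609.24953.
\bibitem{BCV} T. Bergamaschi, C.-F. Chen, U. Vazirani, A structural theory of quantum metastability: Markov properties and area laws, arXiv:2510.08538.
\bibitem{Win} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. 347 (2016), 291--313.
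\bibitem{BR} O. Bratteli, D.W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed., Springer, 1997.
\bibitem{DJP} J. Derezi\'nski, V. Jak\v si\'c, C.-A. Pillet, Perturbation theory of $W^*$-dynamics, Liouvilleans and KMS-states, Rev. Math. Phys. 15 (2003), 447--489.
\bibitem{Lig} T.M. Liggett, \emph{Interacting Particle Systems}, Springer, 1985.
\bibitem{NVZ} B. Nachtergaele, A. Vershynina, V.A. Zagrebnov, Lieb--Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics, Contemp. Math. 552 (2011), 161--175.
\bibitem{Hiai} F. Hiai, \emph{Lectures on Selected Topics in von Neumann Algebras}, EMS Press, 2021.
\bibitem{Kos} H. Kosaki, Relative entropy of states: a variational expression, J. Operator Theory 16 (1986), 335--348.
\bibitem{Park} Y.M. Park, Construction of Dirichlet forms on standard forms of von Neumann algebras, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 3 (2000), 1--14.
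\bibitem{GW} L. Gao, L. Wang, Complete entropy contraction from conditional hyperboundedness, arXiv:2610.35863.
\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M.M. Wilde, A. Winter, Universal recovery maps and approximate sufficiency of quantum relative entropy, arXiv:1509.07127.
\bibitem{Yang} T.-H. Yang, Quantum data processing equality, arXiv:2609.33815.
\bibitem{CR} C.-F. Chen, C. Rouz\'e, Quantum Gibbs states are locally Markovian, arXiv:2504.02208.
\bibitem{GHCFL} J. Guo, O. Hart, C.-F. Chen, A.J. Friedman, A. Lucas, Designing open quantum systems with known steady states: Davies generators and beyond, Quantum 9 (2025), 1612.
\bibitem{DLL} Z. Ding, B. Li, L. Lin, Efficient quantum Gibbs samplers with Kubo--Martin--Schwinger detailed balance condition, arXiv:2404.05998.
\end{thebibliography}

\end{document}
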